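\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{When the Slope Decides: A Sharp Global Sign-Switch Theorem for Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The slope of the ridge risk at a baseline penalty tells us whether slightly less shrinkage would help, but the best penalty may lie in the opposite direction. We determine how strong the local evidence must be to rule this out. Let $T$ be the ratio of marginal bias to marginal variance reduction at the baseline, and let $K$ be the condition number of the covariance. Every optimal adjustment is negative if $T>\Theta(K)$ and positive if $T<1/\Theta(K)$, where $\Theta\ge1$ solves $(\Theta-1)^2/\Theta=4(K-4)_+^3/(27K^2)$. At every value of $T$ strictly between these thresholds, both signs occur. The sign-switch theorem of Kim and Oh, which uses the threshold $1$, is therefore valid for all signals exactly when $K\le4$. We also give a sharp condition on the spectrum and signal for the risk to be unimodal. Under that condition we obtain the exact noise level below which the asymptotically optimal penalty in overparameterized regression is negative.
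\end{abstract}

\section{Introduction}
\label{sec:introduction}

A ridge estimator can shrink too much, either because its penalty was chosen conservatively or because a high-dimensional design supplies shrinkage of its own. The remedy is a negative adjustment of the penalty. The simplest test for this situation is to differentiate the risk at the current penalty and ask whether the bias is growing faster than the variance is falling.

Kim and Oh~\citep{kim2025ridge} build their sign-switch theorem on this test. From a positive derivative at the baseline they draw two conclusions: some small negative adjustment lowers the risk, and some globally optimal adjustment is negative. The first is correct. The second requires control of the whole risk curve, which can have several local minima, and it is false in general. Section~\ref{subsec:ex_counter} gives a counterexample with two features. Its signal lies in the weakest eigendirection, which is the regime their theorem is meant to describe.

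We ask what a first-order calculation at one penalty does imply about the global optimum. Write $T$ for the ratio of the two competing derivatives, so that the hypothesis of Kim and Oh reads $T>1$. For each condition number $K$ we find the smallest constant $\Theta(K)$ such that $T>\Theta(K)$ forces all optimal adjustments to be negative, whatever the dimension, signal, noise and baseline. It equals $1$ up to $K=4$ and grows like $4K/27$ for large $K$.

The proof compares an arbitrary problem with a two-level problem in which all bias comes from the smallest eigenvalue and all variance from the largest. Comparing derivatives is enough for $K\le4$. For larger $K$ it gives only the threshold $\Theta(K)^2$, because it cannot tell a global minimum from any other stationary point. We reach $\Theta(K)$ by also testing the minimizer against a suitably chosen competing penalty.

The paper contributes the following:
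\begin{itemize}
\item \textbf{A global sign-switch theorem with the optimal constant.} Theorem~\ref{thm:global} determines the sign of every minimizer, in both directions, and shows that neither threshold can be improved at any condition number. Corollary~\ref{cor:cost} bounds the loss from following the slope when the threshold is not met.
\item \textbf{A sharp condition for a unique optimum.} Theorem~\ref{thm:unimodal} identifies the combinations of condition number and weak-spectrum alignment that guarantee a single stationary point at all noise levels.
\item \textbf{Consequences for the ridge estimator itself.} The results hold in finite samples for the in-sample risk. For the high-dimensional out-of-sample risk, Theorem~\ref{thm:random} gives a sufficient condition at a single point for any spectrum. In the unimodal regime it gives a necessary and sufficient condition for a negative optimal penalty.
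\end{itemize}

\section{Related Work}
\label{sec:related}

\subsection{Ridge Regression and the Optimal Penalty}

Hoerl and Kennard~\citep{hoerl1970} showed that some positive penalty improves on least squares for a fixed design. For random designs in proportional dimension, the limiting risk is known, and the optimal penalty is explicit when the signal or the features are isotropic~\citep{dobriban2018,hastie2022}. We take the baseline formulation, the oracle criterion and its derivative from Kim and Oh~\citep{kim2025ridge}. Recent work compares ridge with wider classes of spectral filters~\citep{stark2026,zhao2026}, whereas our question concerns the location of the optimum within the ridge family.

\subsection{Negative Regularization}

Kobak, Lomond and Sanchez~\citep{kobak2020} observed that the optimal penalty can be negative in overparameterized problems; see also~\citep{richards2021,tsigler2023}. Wu and Xu~\citep{wu2020} determine its sign for monotone signal profiles when the noise is negligible. With noise, they give a sufficient condition for a two-level model. Patil, Du and Tibshirani~\citep[Theorem~2]{patil2024} allow general signals and noise. Their sufficient condition is an alignment inequality imposed along a whole half-line of penalties. Our conditions are evaluated at the baseline alone, and in the unimodal regime they are also necessary.

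\subsection{Multiple Minima of Tuning Curves}

It is known that the ridge risk can have several minima. Yilmaz and Heckel~\citep{yilmaz2022} explain this by features of different scales. Stephenson et al.~\citep{stephenson2021} show that the cross-validation loss need not be quasiconvex, and prove quasiconvexity for nearly flat spectra and low enough noise. Closest to us, Timmermans and Alvarez~\citep{timmermans2026} write the stationarity equation $T=1$ as a fixed-point problem. By differentiating the fixed-point map, they prove that it is a contraction for sufficiently small noise. They also find non-global minima numerically, with little effect on the risk in their simulations. We start from the same derivative, but allow every noise level and obtain sharp constants.

\section{Theory}
\label{sec:theory}

\subsection{Problem Setup}

Let the feature covariance $\Sigma$ have eigenvalues $\mu_1\ge\cdots\ge\mu_m>0$, and put $K:=\mu_1/\mu_m$. Let $\alpha_1,\dots,\alpha_m$ be the coordinates of the best linear coefficient $\beta^\dagger\ne0$ in an orthonormal eigenbasis. With sample size $n$ and noise variance $\sigma^2>0$, write $s:=\sigma^2/n$. A baseline $\tau_0>0$ and an adjustment $\lambda$ give the net penalty $\eta=\tau_0+\lambda$, which is feasible when $\eta>-\mu_m$.

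The oracle criterion of~\citep{kim2025ridge} is the expected excess prediction risk of $(\Sigma+\eta I)^{-1}(\Sigma\beta^\dagger+\xi_n)$, where $\xi_n$ is centered with covariance $s\Sigma$. It equals
\[
R(\eta)=B(\eta)+sD(\eta),\qquad
B(\eta):=\sum_{j=1}^m\frac{\mu_j\alpha_j^2\eta^2}{(\mu_j+\eta)^2},\qquad
D(\eta):=\sum_{j=1}^m\frac{\mu_j^2}{(\mu_j+\eta)^2}.
\]
An \emph{optimal adjustment} is a number $\lambda^\star$ such that $\tau_0+\lambda^\star$ minimizes $R$ over $(-\mu_m,\infty)$.

\begin{definition}[Slope ratio]
With $w_j(\eta):=\mu_j^2/(\mu_j+\eta)^3$, define
\[
U(\eta):=\eta\,\frac{\sum_jw_j(\eta)\alpha_j^2}{\sum_jw_j(\eta)},
\qquad
T(\eta):=\frac{B'(\eta)}{-sD'(\eta)}=\frac{U(\eta)}{s}.
\]
\end{definition}

Since $B'=2\eta\sum_jw_j\alpha_j^2$ and $D'=-2\sum_jw_j$, we have
\begin{equation}
\label{eq:derivative}
R'(\eta)=2s\,\bigl(T(\eta)-1\bigr)\sum_jw_j(\eta).
\end{equation}
Moreover, $T\le0$ on $(-\mu_m,0]$ and $T(\eta)\to\infty$ as $\eta\to\infty$. Hence $R$ attains its minimum, and each minimizer is positive and solves $T=1$.

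\subsection{Global Sign-Switch Theorem}

\begin{definition}[Switching threshold]
For $K\ge1$, let $\Theta(K)$ be the unique solution in $[1,\infty)$ of
\begin{equation}
\label{eq:theta}
\frac{(\Theta-1)^2}{\Theta}=\frac{4\,(K-4)_+^3}{27K^2},
\qquad x_+:=\max\{x,0\}.
\end{equation}
\end{definition}

\begin{theorem}[Global sign-switch theorem]
\label{thm:global}
The following hold for every baseline $\tau_0>0$.
\begin{enumerate}
\item[(i)] If $T(\tau_0)>\Theta(K)$, every optimal adjustment satisfies $-\tau_0<\lambda^\star<0$.
\item[(ii)] If $T(\tau_0)<1/\Theta(K)$, every optimal adjustment satisfies $\lambda^\star>0$.
\item[(iii)] Let $K>4$ and $1/\Theta(K)<t<\Theta(K)$. There is a problem with condition number $K$ and $T(\tau_0)=t$ in which every optimal adjustment is positive, and another in which every optimal adjustment is negative. In both, $\beta^\dagger$ is an eigenvector for the smallest eigenvalue.
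\end{enumerate}
\end{theorem}

For $K\le4$, part (i) has the same hypothesis as the theorem of Kim and Oh and applies to all minimizers. For each $K>4$, part (iii) shows that their global conclusion can fail, and part (i) repairs it with the smallest possible constant.

Their weak-spectrum condition needs the same correction. Let $W_\kappa:=\{j:\mu_j\le\kappa\}$ for some $\kappa\ge\mu_m$. Dropping the other coordinates from the numerator of $T$ shows that all optimal adjustments are negative if
\[
\tau_0\Bigl(\min_{j\in W_\kappa}w_j(\tau_0)\Bigr)\sum_{j\in W_\kappa}\alpha_j^2
>\Theta(K)\,\frac{\sigma^2}{n}\sum_jw_j(\tau_0).
\]
Nothing is lost in this step for the examples of part (iii) with $\kappa=\mu_m$, so the factor $\Theta(K)$ is optimal here too.

Below the threshold we can still bound the cost of searching only among negative adjustments.

\begin{corollary}[Cost of following the slope]
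\label{cor:cost}
If $1<T(\tau_0)=t<\Theta(K)$, then
\[
\frac{\inf_{0<\eta<\tau_0}R(\eta)}{\min_{\eta>-\mu_m}R(\eta)}\le\frac{\Theta(K)}{t}.
\]
For every such $K$ and $t$, there is a problem in which this ratio exceeds $\bigl(\frac{K}{K+2}\bigr)^2\,\Theta(K)/t$.
\end{corollary}

In the worst case, then, following a positive slope costs a factor asymptotic to $4K/27$. Both results are proved in Appendix~\ref{app:global}.

\subsection{Weak-Spectrum Tilt and Unimodality}

The counterexamples combine a wide spectrum with a signal concentrated in weak directions. Both features are needed, and they trade off exactly.

\begin{definition}[Weak-spectrum tilt]
For each distinct eigenvalue $\mu$, let $A(\mu)$ be the average of $\alpha_j^2$ over $\{j:\mu_j=\mu\}$. The tilt $L$ is the least number in $[1,\infty)$ such that $A(\mu)\le L\,A(\nu)$ for all eigenvalues $\mu<\nu$. If there is no such number, set $L=\infty$.
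\end{definition}

Thus $L=1$ means that stronger directions carry at least as much signal per coordinate as weaker ones. Write $\rho(x):=(\sqrt x-1)/(\sqrt x+1)$ and $\rho(\infty):=1$.

\begin{theorem}[Sharp unimodality condition]
\label{thm:unimodal}
Suppose that
\begin{equation}
\label{eq:unimodal}
\rho(K)\,\rho(L)\le\tfrac13 .
\end{equation}
Then $U$ is strictly increasing on $(0,\infty)$. At every noise level, $R$ has exactly one stationary point, and the optimal adjustment has the sign of $1-T(\tau_0)$. The same conclusions hold without \eqref{eq:unimodal} if $\alpha_j=0$ whenever $\mu_j<\mu_1/4$.

Conversely, for every pair $(K,L)$ violating \eqref{eq:unimodal}, some problem with that condition number and tilt has at least two local minima.
\end{theorem}

For finite $L$, condition \eqref{eq:unimodal} reads $(\sqrt K-2)(\sqrt L-2)\le3$. It holds for all signals when $K\le4$ and for all spectra when $L\le4$. The proof is in Appendix~\ref{app:unimodal}.

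\subsection{Sign-Switch for the Ridge Estimator}

We now pass from the oracle criterion to the estimator computed from data. Let $\Phi\in\mathbb R^{n\times m}$ be the design matrix and $Y\in\mathbb R^n$ the response.

\begin{proposition}[Finite-sample in-sample risk]
\label{prop:fixed}
Conditionally on $\Phi$, let $Y$ have covariance $\sigma^2I_n$ and an arbitrary mean $f$ with $\Phi^\top f\ne0$. Let $(\hat\mu_j,\ell_j)$ be the nonzero eigenvalues and corresponding orthonormal eigenvectors of $\Phi\Phi^\top/n$. For $\eta>0$, the risk
\[
\frac1n\,\mathbb E\bigl[\|f-\Phi(\Phi^\top\Phi+n\eta I)^{-1}\Phi^\top Y\|_2^2\mid\Phi\bigr]
\]
equals a nonnegative constant plus the function $R(\eta)$ formed from $\hat\mu_j$ and $\hat\alpha_j^2:=(\ell_j^\top f)^2/(n\hat\mu_j)$. Hence Theorems~\ref{thm:global} and~\ref{thm:unimodal} apply to it, with $K=\max_j\hat\mu_j/\min_j\hat\mu_j$.
\end{proposition}

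So far the optimal net penalty has always been positive. For out-of-sample prediction with $m>n$ it can be negative. Let $\eta_c>-\mu_m$ be the solution of $D(\eta_c)=n$, and for $\eta>\eta_c$ define
\begin{equation}
\label{eq:de}
\zeta(\eta):=\eta\Bigl(1-\frac1n\sum_j\frac{\mu_j}{\mu_j+\eta}\Bigr),
\qquad
S(\eta):=\frac{\sigma^2+B(\eta)}{1-D(\eta)/n}.
\end{equation}
Here $\zeta$ is the penalty actually used and $\eta$ is the effective penalty. They are in increasing correspondence, since $\zeta'=1-D/n>0$.

The function $S$ is the standard deterministic equivalent of the prediction risk. Suppose that the features are $\Sigma^{1/2}Z$, where $Z$ has i.i.d.\ standardized entries, and that these entries and the centered response have uniformly bounded moments of some order above four. Let $\sigma^2$ be the residual variance of the best linear predictor. If the spectrum stays bounded away from $0$ and $\infty$ and $m/n$ has a limit in $(0,\infty)$, then the prediction risk of ridge regression with penalty $\zeta(\eta)$ is asymptotically equivalent to $S(\eta)$. This includes the admissible negative penalties~\citep[Proposition~1]{patil2024}. As in~\citep{wu2020,patil2024}, we study the minimizers of the deterministic equivalent.

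\begin{theorem}[High-dimensional sign-switch]
\label{thm:random}
Let $\tau_0>0$, or let $\tau_0=0$ and $m>n$. Let $\eta_0>\eta_c$ solve $\zeta(\eta_0)=\tau_0$, and put $T_0:=nU(\eta_0)/S(\eta_0)$. Call $\zeta(\eta^\star)-\tau_0$ an optimal adjustment if $\eta^\star$ minimizes $S$.
\begin{enumerate}
\item[(i)] If $T_0>\Theta(K)$, every optimal adjustment is negative. For $K>4$, no smaller constant has this property for all problems and baselines.
\item[(ii)] Under either sufficient condition of Theorem~\ref{thm:unimodal}, $S$ has exactly one stationary point. The optimal adjustment has the sign of $\sigma^2-\sigma_c^2$, where
\[
\sigma_c^2:=U(\eta_0)\bigl(n-D(\eta_0)\bigr)-B(\eta_0)\in\mathbb R .
\]
\end{enumerate}
\end{theorem}

Take $\tau_0=0$, so that $\sum_j\mu_j/(\mu_j+\eta_0)=n$ and $n-D(\eta_0)=\eta_0\sum_j\mu_j/(\mu_j+\eta_0)^2$. Part (ii) then says that the optimal ridge penalty is negative \emph{if and only if}
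\begin{equation}
\label{eq:critical_noise}
\sigma^2<\eta_0^2\sum_j\frac{\mu_j\,(\bar A-\alpha_j^2)}{(\mu_j+\eta_0)^2},
\qquad
\bar A:=\frac{\sum_jw_j(\eta_0)\alpha_j^2}{\sum_jw_j(\eta_0)}.
\end{equation}
This covers every spectrum when the signal is aligned in the sense of Wu and Xu~\citep{wu2020}, because alignment gives $L=1$. Appendix~\ref{app:estimator} contains the proofs for this subsection.

\section{Worked Examples}
\label{sec:examples}

The numbers in this section are evaluations of closed-form expressions. No simulation is involved.

\subsection{A Positive Slope with a Positive Optimal Adjustment}
\label{subsec:ex_counter}

\paragraph{Setup.}
Take $(\mu_1,\mu_2)=(25,1)$, $(\alpha_1,\alpha_2)=(0,1)$, $s=1$ and $\tau_0=2$. Then
\[
R(\eta)=\frac{1+\eta^2}{(1+\eta)^2}+\frac{625}{(25+\eta)^2},
\qquad T(2)=\frac{729}{677}>1 .
\]

\paragraph{Results and analysis.}
The hypothesis of the local sign-switch theorem in~\citep{kim2025ridge} holds. However, $R(\eta)\ge\frac12+\frac{625}{729}>1.35$ for $-1<\eta\le2$, whereas $R(100)<1.04$. Every optimal adjustment is therefore positive. The slope ratio is about $1.08$, well below the threshold for $K=25$ in Table~\ref{tab:theta}.

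\begin{table}[ht]
\centering
\caption{The optimal switching threshold.}
\label{tab:theta}
\begin{tabular}{lrrrrrr}
\toprule
$K$ & $\le4$ & 5 & 9 & 16 & 25 & 100\\
\midrule
$\Theta(K)$ & 1 & 1.08 & 1.61 & 2.62 & 3.94 & 15.04\\
\bottomrule
\end{tabular}
\end{table}

\subsection{An Exact Noise Threshold for a Negative Penalty}

\paragraph{Setup.}
Let $m=2n$ and $\tau_0=0$. Half of the coordinates have $(\mu_j,\alpha_j^2)=(9,2/n)$ and the other half have $(1,1/n)$. Then $L=1$, $\eta_0=3$ and $\bar A=7/(4n)$.

\paragraph{Results and analysis.}
By \eqref{eq:critical_noise}, the optimal penalty is negative exactly when $\sigma^2<9/32\approx0.281$. For this model, the sufficient condition of~\citep[Proposition~5]{wu2020} evaluates to $\sigma^2<9/206\approx0.044$.

\section{Discussion}
\label{sec:discussion}

\subsection{The Two Effects of Weak-Spectrum Signal}

Signal in weak directions makes the bias rise at small penalties, which favors a negative adjustment locally. It also makes the bias level off early. If strong directions still contribute much variance at that point, a far larger penalty removes that variance at almost no further cost in bias. This is how the second minimum arises. By Theorem~\ref{thm:unimodal}, it can exist only when both the condition number and the tilt exceed four.

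\subsection{Limitations and Future Work}

The constant $\Theta(K)$ is optimal uniformly over the dimension, and a smaller one may suffice for fixed $m$. The sharpness statement in Theorem~\ref{thm:random} uses positive baselines, so we do not claim optimality at the particular baseline $\tau_0=0$. That theorem concerns the deterministic equivalent, and we have not proved an analogue for the exact finite-sample out-of-sample risk. Finally, the slope ratio is an oracle quantity. A test based on data would need a confidence bound for the quadratic form $\sum_jw_j(\tau_0)\alpha_j^2$.

\section{Conclusion}

The slope ratio at a single baseline determines the side on which every optimal ridge penalty lies once it leaves the interval $[1/\Theta(K),\Theta(K)]$, and no smaller closed interval has this property. When $\rho(K)\rho(L)\le1/3$, the sign of the slope is enough. In overparameterized regression, this yields an exact criterion for negative regularization to be optimal.

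\appendix

\section{Notation and Basic Identities}
\label{app:notation}

The substitution $(\mu_j,\alpha_j^2,\eta)\mapsto(\mu_j/c,\,c\alpha_j^2,\,\eta/c)$ leaves $R$ and $T$ unchanged. In Appendices~\ref{app:notation}--\ref{app:unimodal} we therefore take $\mu_m=1$ and $\mu_1=K$. For the same reason, an example at one baseline gives an example at every baseline. We write $\Theta=\Theta(K)$ and
\[
b_\mu(\eta):=\frac{\eta^2}{(\mu+\eta)^2},\quad
v_\mu(\eta):=\frac{\mu^2}{(\mu+\eta)^2},\quad\text{so that}\quad
b_\mu'(\eta)=\frac{2\mu\eta}{(\mu+\eta)^3},\quad
v_\mu'(\eta)=-\frac{2\mu^2}{(\mu+\eta)^3}.
\]
It is convenient to work on $(0,\infty)$ with the larger class of functions
\begin{equation}
\label{eq:class}
R=B+V,\qquad B=\sum_ja_jb_{\mu_j},\qquad V=\sum_jc_jv_{\mu_j},\qquad T=-B'/V',
\end{equation}
where $\mu_j\in[1,K]$ and $(a_j)$, $(c_j)$ are nonzero vectors with nonnegative entries. The oracle criterion has $a_j=\mu_j\alpha_j^2$ and $c_j=s$. The identities
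\begin{equation}
\label{eq:reflection}
b_\mu(K/\eta)=v_{K/\mu}(\eta),\qquad v_\mu(K/\eta)=b_{K/\mu}(\eta)
\end{equation}
show that $\eta\mapsto R(K/\eta)$ is again in this class, with slope ratio $1/T(K/\eta)$.

At a given $\eta>0$, define two probability distributions on the indices and a random variable by
\[
P_j:=\frac{a_jb'_{\mu_j}(\eta)}{B'(\eta)},\qquad
Q_j:=\frac{c_jv'_{\mu_j}(\eta)}{V'(\eta)},\qquad
z_j:=\frac{\eta}{\mu_j+\eta}.
\]
Since $\eta b_{\mu_j}''/b_{\mu_j}'=1-3z_j$ and $\eta v_{\mu_j}''/v_{\mu_j}'=-3z_j$, we obtain
\begin{equation}
\label{eq:logderivative}
\frac{\eta T'(\eta)}{T(\eta)}=1-3\bigl(\mathbb E_Pz-\mathbb E_Qz\bigr).
\end{equation}
All $z_j$ lie in an interval of length
\begin{equation}
\label{eq:delta}
\delta(\eta):=\frac{\eta}{1+\eta}-\frac{\eta}{K+\eta}
=\frac{K-1}{\eta+K/\eta+K+1}\le\rho(K).
\end{equation}
For $K>1$, equality holds only at $\eta=\sqrt K$, and $\delta$ is increasing on $(0,\sqrt K]$.

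\section{Global Sign-Switch Behavior}
\label{app:global}

\subsection{The two-level reference curve}

In this subsection and the next, $K>4$. The slope ratio of $b_1+v_K$ is
\[
h(\eta):=\frac{b_1'(\eta)}{-v_K'(\eta)}=\frac{\eta(K+\eta)^3}{K^2(1+\eta)^3}.
\]
Put $\eta_\pm:=K-2\pm\sqrt{(K-1)(K-4)}$, and let $\xi$ be the larger root of $\eta^2-K(K-3)\eta+K$.

\begin{lemma}
\label{lem:reference}
We have $\eta_-\eta_+=K$ and $0<\eta_-<2<\sqrt K<\eta_+<\xi$. The function $h$ decreases on $[\eta_-,\eta_+]$ from $\Theta$ to $1/\Theta$, and it increases on each of the two complementary intervals. Within $[\eta_-,\infty)$, it is below $1$ exactly on $(\sqrt K,\xi)$, and $h(\sqrt K)=1$. For every function in the class \eqref{eq:class}, the quotient $T/h$ is nondecreasing.
\end{lemma}

\begin{proof}
Differentiation gives
\[
\frac{\eta h'(\eta)}{h(\eta)}=1-3\delta(\eta)=\frac{\eta^2-2(K-2)\eta+K}{(1+\eta)(K+\eta)}.
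\]
With \eqref{eq:logderivative}, this proves the last assertion. The numerator has roots $\eta_\pm$ with product $K$, and it equals $12-3K<0$ at $\eta=2$. This gives the intervals of monotonicity and $\eta_-<2<\sqrt K<\eta_+$. The factorization
\[
\eta(K+\eta)^3-K^2(1+\eta)^3=(\eta^2-K)\bigl(\eta^2-K(K-3)\eta+K\bigr)
\]
shows that $h=1$ exactly at $K/\xi$, $\sqrt K$ and $\xi$. The description of $\{h<1\}$ and the inequality $\xi>\eta_+$ follow. With $u=\eta+K/\eta$, the factorization also gives
\[
\frac{(h-1)^2}{h}=\frac{(u^2-4K)\,\bigl(K(K-3)-u\bigr)^2}{K^2(u+K+1)^3}.
\]
At $\eta_\pm$ we have $u=2(K-2)$, and therefore
\[
u^2-4K=4(K-1)(K-4),\qquad K(K-3)-u=(K-1)(K-4),\qquad u+K+1=3(K-1).
\]
Thus $h(\eta_\pm)$ both solve \eqref{eq:theta}. Since $h(\eta_-)>1>h(\eta_+)$, they equal $\Theta$ and $1/\Theta$.
\end{proof}

\subsection{Two scalar inequalities}

The next two lemmas correspond to the two cases in the proof of Proposition~\ref{prop:core}.

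\begin{lemma}
\label{lem:large}
If $2\le\tau\le\sqrt K\le y$, then
\[
\Psi(\tau,y):=\frac{\tau(K+\tau)(2K+\tau+y)(1+y)^2}{(1+\tau)(\tau+y+2\tau y)(K+y)^2}\le\Theta .
\]
\end{lemma}

\begin{proof}
We first reduce to $\tau=2$. We have
\[
\partial_\tau\log\Psi=\frac1{\tau(1+\tau)}+\frac1{K+\tau}
+\Bigl[\frac1{2K+\tau+y}-\frac{1+2y}{\tau+y+2\tau y}\Bigr].
\]
The derivative of the bracket in $y$ is $(\tau+y+2\tau y)^{-2}-(\tau+y+2K)^{-2}$. The bracket is therefore largest at $y=K/\tau$, where it equals $-2K/(\tau^2+2K\tau+K)$. Because $\tau^2\le K$, this value is at most $-1/(1+\tau)$, and also $K+\tau\ge\tau(1+\tau)$. Hence
\[
\partial_\tau\log\Psi\le\frac{2-\tau}{\tau(1+\tau)}\le0,
\]
and it suffices to bound $\Psi(2,y)$.

Put $k:=K-4$ and $r:=(K-1)(y-2)/\bigl(3(K+y)\bigr)>0$. Then
\begin{gather*}
1+r=\frac{(K+2)(1+y)}{3(K+y)},\qquad
4(K-1)-6r=\frac{2(K-1)(2K+2+y)}{K+y},\\
4(K-1)+(5K-2)r=\frac{(K-1)(K+2)(2+5y)}{3(K+y)}.
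\end{gather*}
Consequently,
\[
X:=\Psi(2,y)-1=\frac{(1+r)^2\bigl(4(K-1)-6r\bigr)}{4(K-1)+(5K-2)r}-1
=\frac{r\bigl(k(3+4r)-6r^2\bigr)}{4(K-1)+(5K-2)r}.
\]
Write this as $X=\gamma J/K$, where
\[
p:=\frac{6r^2}{3+4r},\qquad J:=r(k-p),\qquad
\gamma:=\frac{K(3+4r)}{4(K-1)+(5K-2)r}\le\max\Bigl\{\frac{3K}{4(K-1)},\frac{4K}{5K-2}\Bigr\}\le1 .
\]
If $p\ge k$, then $X\le0$ and we are done. Otherwise,
\[
6J^2=3p(k-p)^2+4p(k-p)J\le\tfrac49k^3+k^2J,
\qquad\text{so}\qquad
X^2\le\frac{2\gamma^2k^3}{27K^2}+\frac{\gamma k^2}{6K}X .
\]
Thus $X$ is at most the unique positive root of the associated quadratic. To prove $X\le E:=\Theta-1$, it suffices to show that $E$ satisfies the reverse inequality. By \eqref{eq:theta}, $E^2=4k^3(1+E)/(27K^2)$, so the reverse inequality is equivalent to
\begin{equation}
\label{eq:scalar_goal}
2\gamma^2+\frac Ek\Bigl(\frac92\gamma K-4k\Bigr)\le4 .
\end{equation}

Since $t\mapsto t^2/(1+t)$ is increasing on $(0,\infty)$, equation \eqref{eq:theta} gives
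\[
E\le\frac k9\iff 3K^2\ge4k(9+k)\iff k^2+12k\le48,
\qquad
E\le\frac{4k}{27}\iff4K^2\ge k(27+4k).
\]
The first bound holds for $K\le7$. The second always holds, since $4K^2=4k^2+32k+64$.

If $4<K\le7$, then $\gamma\le3K/(4(K-1))$, and
\[
\frac92\gamma K-4k\le\frac{27K^2}{8(K-1)}-4(K-4)\le18,
\]
because the middle expression is decreasing in $K$ and equals $18$ at $K=4$. The left side of \eqref{eq:scalar_goal} is then at most $2+18/9=4$.

If $K\ge7$, then $\gamma\le7/8$ and $\frac92\gamma K-4k\le16-K/16\le16$. The left side of \eqref{eq:scalar_goal} is then at most $49/32+64/27<4$.
\end{proof}

\begin{lemma}
\label{lem:small}
Define
\[
\theta(\eta):=1-\frac1{3\delta(\eta)},\qquad
g(\eta):=K(K-2)\Bigl(\frac{1+\eta}{K+\eta}\Bigr)^3=\frac{(K-2)\,\eta}{K\,h(\eta)}.
\]
If $\eta_-\le\tau\le2$, then $h(\tau)\bigl[1+\theta(\tau)\,(g(\tau)-1)_+\bigr]\le\Theta$.
\end{lemma}

\begin{proof}
By \eqref{eq:delta}, $\theta$ is a concave function of $\log\eta$. It vanishes at $\eta_-$. On $[\eta_-,2]$ we have $3\delta\ge1$, so $-\eta h'/h=3\delta\theta\ge\theta\ge0$. Integrating and using concavity,
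\[
\log\frac{\Theta}{h(\tau)}\ge\int_{\eta_-}^{\tau}\theta(\eta)\,\frac{d\eta}{\eta}
\ge\frac{\theta(\tau)}2\log\frac{\tau}{\eta_-}.
\]
Since $\log(1+t)\le t$, it remains to prove
\begin{equation}
\label{eq:g_goal}
g(\tau)-1\le\tfrac12\log(\tau/\eta_-)\qquad(\eta_-\le\tau\le2).
\end{equation}
The function $\eta g'/g=3\delta$ is increasing on this interval. Hence $\log g$, and therefore $g$, is convex in $\log\eta$. The right side of \eqref{eq:g_goal} is affine in $\log\tau$, so we need only check the endpoints.

At $\tau=\eta_-$, we have $\eta_-=K/\eta_+\le K/(K-2)$ and $h(\eta_-)\ge1$. Thus $g(\eta_-)\le1$.

At $\tau=2$, the inequality $h(2)\ge1$ gives $g(2)\le1+(K-4)/K$. Also, $g(2)=27K(K-2)/(K+2)^3$ is maximized over $K>4$ at $K=4+2\sqrt3$, with value $3\sqrt3/4<4/3$. Hence
\[
g(2)-1\le\epsilon:=\min\{(K-4)/K,\;1/3\}.
\]
On the other hand, $\eta_+\ge2K-6$ gives $2/\eta_-=2\eta_+/K\ge1+3\epsilon$. Since $3\epsilon\le1$, concavity of the logarithm yields
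\[
\tfrac12\log(2/\eta_-)\ge\tfrac12\log(1+3\epsilon)\ge\tfrac32\epsilon\log2\ge\epsilon .
\qedhere
\]
\end{proof}

\subsection{The slope ratio to the left of a global minimizer}

\begin{proposition}
\label{prop:core}
Let $R$ belong to the class \eqref{eq:class}, and let $y$ minimize $R$ over $(0,\infty)$. Then $T\le\Theta$ on $(0,y]$.
\end{proposition}

\begin{proof}
Stationarity gives $T(y)=1$. If $K\le4$, then \eqref{eq:logderivative} and \eqref{eq:delta} show that $T$ is nondecreasing, and the claim follows. Let $K>4$.

\emph{Locating a violation.}
Extend $T$ continuously by $T(0)=0$, and let $\tau$ maximize $T$ on $[0,y]$. Suppose that $T(\tau)>\Theta$. Then $0<\tau<y$ and $T'(\tau)=0$. From now on, $P$, $Q$ and $z$ are evaluated at $\tau$. By \eqref{eq:logderivative},
\begin{equation}
\label{eq:means}
\mathbb E_Pz-\mathbb E_Qz=\tfrac13 .
\end{equation}
Hence $\delta(\tau)\ge1/3$, that is, $\tau\in[\eta_-,\eta_+]$. Lemma~\ref{lem:reference} now gives
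\[
h(\tau)\le\Theta,\qquad h(y)\ge1/\Theta,\qquad \Theta<T(\tau)\le h(\tau)/h(y).
\]
These inequalities force $h(y)<1<h(\tau)$, and therefore
\begin{equation}
\label{eq:location}
\eta_-\le\tau<\sqrt K<y<\xi .
\end{equation}

\emph{Comparing with a competitor.}
Fix $x\in(0,y)$. For $\mu\in[1,K]$, write $z=\tau/(\mu+\tau)$. As $\mu$ increases from $1$ to $K$, this variable decreases from $\overline z:=\tau/(1+\tau)$ to $\underline z:=\tau/(K+\tau)$. Define
\begin{align*}
F(z)&:=\frac{b_\mu(y)-b_\mu(x)}{b_\mu'(\tau)}=\int_x^y\frac{\eta/\tau}{(1-z+z\eta/\tau)^3}\,d\eta,\\
G(z)&:=\frac{v_\mu(x)-v_\mu(y)}{-v_\mu'(\tau)}=\int_x^y\frac{d\eta}{(1-z+z\eta/\tau)^3}.
\end{align*}
The integrals show that $F$ and $G$ are positive and convex in $z$. With $M:=(x+y)/2$, their closed forms are
\begin{equation}
\label{eq:closed}
F=\frac{(y-x)(\mu+\tau)^3(M\mu+xy)}{\tau(\mu+x)^2(\mu+y)^2},\qquad
G=\frac{(y-x)(\mu+\tau)^3(\mu+M)}{(\mu+x)^2(\mu+y)^2}.
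\end{equation}
We have $B(y)-B(x)=B'(\tau)\,\mathbb E_PF(z)$ and $V(x)-V(y)=-V'(\tau)\,\mathbb E_QG(z)$. The inequality $R(y)\le R(x)$ is therefore equivalent to
\begin{equation}
\label{eq:competitor}
T(\tau)\le\frac{\mathbb E_QG(z)}{\mathbb E_PF(z)}.
\end{equation}

\emph{Case 1: $\tau\ge2$.}
Choose $x=\tau$. Then $\eta\ge\tau$ in both integrals, so $F$ and $G$ decrease in $z$. By \eqref{eq:competitor}, \eqref{eq:closed}, \eqref{eq:location} and Lemma~\ref{lem:large},
\[
T(\tau)\le G(\underline z)/F(\overline z)=\Psi(\tau,y)\le\Theta,
\]
which is a contradiction.

\emph{Case 2: $\tau<2$.}
Choose $x=K/y$. By \eqref{eq:location}, $x<y$ and
\begin{equation}
\label{eq:M}
2M=y+K/y<\xi+K/\xi=K(K-3).
\end{equation}
We first bound the denominator of \eqref{eq:competitor}. From \eqref{eq:closed} and $3/(1+\tau)\ge1$,
\[
\frac{\partial\log F}{\partial\mu}\Big|_{\mu=1}
=\frac3{1+\tau}+\frac M{M+K}-\frac{4(1+M)}{1+2M+K}
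\ge\frac{K(K-3)-2M}{(M+K)(1+2M+K)}>0 .
\]
Thus $F'(\overline z)<0$. By convexity, $F\ge F(\overline z)$ on $[\underline z,\overline z]$, so $\mathbb E_PF(z)\ge F(\overline z)$.

For the numerator, bound $G$ by its chord over $[\underline z,\overline z]$:
\[
\mathbb E_QG(z)\le(1-\theta_0)\,G(\underline z)+\theta_0\,G(\overline z),
\qquad\theta_0:=\frac{\mathbb E_Qz-\underline z}{\delta(\tau)}.
\]
By \eqref{eq:means}, $\mathbb E_Qz\le\overline z-1/3$, and hence $0\le\theta_0\le\theta(\tau)$. Next, $xy=K$ gives $(K+x)(K+y)=K(1+x)(1+y)$. Since $(1+M)/(K+M)$ increases in $M$, equations \eqref{eq:closed} and \eqref{eq:M} give
\[
\frac{G(\overline z)}{G(\underline z)}
=K^2\,\frac{1+M}{K+M}\Bigl(\frac{1+\tau}{K+\tau}\Bigr)^3\le g(\tau).
\]
Finally, \eqref{eq:reflection} gives $v_K(x)-v_K(y)=b_1(y)-b_1(x)$, so $G(\underline z)/F(\overline z)=h(\tau)$. Substituting these facts in \eqref{eq:competitor} and applying Lemma~\ref{lem:small},
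\[
T(\tau)\le h(\tau)\bigl[1+\theta(\tau)(g(\tau)-1)_+\bigr]\le\Theta .
\]
This is again a contradiction.
\end{proof}

\subsection{The sign-switch theorem and its sharpness}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Let $y=\tau_0+\lambda^\star$ be a minimizer, and recall that $y>0$. If $y\ge\tau_0$, Proposition~\ref{prop:core} gives $T(\tau_0)\le\Theta$. This proves (i).

If $y\le\tau_0$, apply the proposition to $\eta\mapsto R(K/\eta)$, which is minimized at $K/y\ge K/\tau_0$. We obtain $1/T(\tau_0)\le\Theta$. This proves (ii).

For (iii), take $N$ coordinates with eigenvalue $K$ and zero signal, and one coordinate with eigenvalue $1$ and squared signal $a_N$. With $s=1/N$, the criterion is
\[
R_N=a_Nb_1+v_K+v_1/N .
\]
Choose $a_N$ so that $T(\tau_0)=t$. Then $a_N\to a:=t/h(\tau_0)$ as $N\to\infty$, and $R_N\to R_\infty:=ab_1+v_K$ uniformly on $[0,\infty)$. By \eqref{eq:reflection},
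\begin{equation}
\label{eq:gap}
R_\infty(\eta)-R_\infty(K/\eta)=(1-a)\bigl(v_K(\eta)-b_1(\eta)\bigr).
\end{equation}
The function $v_K-b_1$ is strictly decreasing and vanishes at $\sqrt K$.

First take $\tau_0=\eta_-$, so that $a=t/\Theta<1$. The right side of \eqref{eq:gap} is bounded below by a positive constant on $(0,\tau_0]$. Hence $\inf_{(0,\tau_0]}R_\infty>\inf_{(0,\infty)}R_\infty$. The same strict inequality holds for $R_N$ when $N$ is large, and then every minimizer exceeds $\tau_0$.

Now take $\tau_0=\eta_+$, so that $a=t\Theta>1$. The right side of \eqref{eq:gap} is bounded below by a positive constant on $[\tau_0,\infty)$. In the same way, every minimizer of $R_N$ is below $\tau_0$ when $N$ is large.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
Let $c>\Theta/t>1$ and $R^{(c)}:=B+sD/c$. Its slope ratio at $\tau_0$ is $ct>\Theta$, so it has a minimizer $y_c\in(0,\tau_0)$. Since $R^{(c)}\le R\le cR^{(c)}$,
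\[
R(y_c)\le c\min R^{(c)}\le c\min R .
\]
Letting $c\downarrow\Theta/t$ proves the upper bound.

For the lower bound, use $R_N$ above with $\tau_0=\eta_-<2$. On $(0,\tau_0)$ we have $R_N\ge v_K(\eta_-)>K^2/(K+2)^2$. On the other hand, $\min R_N\le\lim_{\eta\to\infty}R_N(\eta)=a_N$, which tends to $t/\Theta$.
\end{proof}

\section{Unimodality under Bounded Tilt}
\label{app:unimodal}

\begin{proof}[Proof of Theorem~\ref{thm:unimodal}]
If $K=1$, then $U$ is a positive multiple of $\eta$, so assume $K>1$. For the oracle criterion, $P_j$ is proportional to $Q_j\alpha_j^2$, and $Q_j$ is constant within each eigenspace. We have
\[
\mathbb E_Pz-\mathbb E_Qz=\int_{\eta/(K+\eta)}^{\eta/(1+\eta)}\bigl[P(z>t)-Q(z>t)\bigr]\,dt .
\]
For $t$ in the interior of this range, the event $\{z>t\}$ consists of the indices whose eigenvalue is below a cutoff. Put $q:=Q(z>t)\in(0,1)$. If $L<\infty$, the $Q$-average of $\alpha_j^2$ on this event is at most $L$ times its $Q$-average on the complement. Therefore
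\[
P(z>t)-Q(z>t)\le\frac{Lq}{1-q+Lq}-q\le\rho(L),
\]
where the last inequality is an equality at $q=1/(1+\sqrt L)$. (This is the elementary estimate behind the sharp comparison of total variation with Hilbert's projective metric; see~\citep{cohen2023}.) For $L=\infty$, the bound $\rho(L)=1$ is trivial. By \eqref{eq:logderivative},
\[
\eta T'(\eta)/T(\eta)\ge1-3\rho(L)\,\delta(\eta).
\]
Under \eqref{eq:unimodal}, the right side is positive except possibly at $\eta=\sqrt K$.

If instead the signal is supported on eigenvalues at least $K/4$, then
\[
\mathbb E_Pz-\mathbb E_Qz\le\frac{\eta}{K/4+\eta}-\frac{\eta}{K+\eta}\le\frac13,
\]
and the last inequality is strict unless $\eta=K/2$. In both cases $T$ and $U=sT$ are strictly increasing on $(0,\infty)$. The statements about $R$ follow from \eqref{eq:derivative}.

For the converse, use only the eigenvalues $1$ and $K$, and let $q$ be the $Q$-probability of eigenvalue $1$ at $\eta=\sqrt K$. As the two multiplicities vary, $q$ ranges over a dense subset of $(0,1)$. If $L<\infty$, put $\alpha_j^2=L$ at eigenvalue $1$ and $\alpha_j^2=1$ at eigenvalue $K$, and take $q$ near $1/(1+\sqrt L)$. If $L=\infty$, put signal only at eigenvalue $1$ and take $q$ near $0$.

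At $\eta=\sqrt K$, the difference $\mathbb E_Pz-\mathbb E_Qz$ is then arbitrarily close to $\rho(K)\rho(L)>1/3$. We may therefore arrange that $U'(\sqrt K)<0$. With $s:=U(\sqrt K)$, equation \eqref{eq:derivative} makes $\sqrt K$ a strict local maximum of $R$. Since $R'(0)<0$ and $R'$ is eventually positive, there is a local minimum on each side.
\end{proof}

\section{Transfer to the Ridge Estimator}
\label{app:estimator}

\subsection{Fixed design}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
The hat matrix is $H=\sum_j\frac{\hat\mu_j}{\hat\mu_j+\eta}\ell_j\ell_j^\top$. Let $f_\perp$ be the component of $f$ orthogonal to the columns of $\Phi$. The risk equals
\[
\frac1n\|(I-H)f\|_2^2+\frac{\sigma^2}n\operatorname{tr}(H^2)
=\frac1n\|f_\perp\|_2^2+\sum_j\hat\mu_j\hat\alpha_j^2\,b_{\hat\mu_j}(\eta)+s\sum_jv_{\hat\mu_j}(\eta).
\]
The assumption $\Phi^\top f\ne0$ ensures that some $\hat\alpha_j$ is nonzero.
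\end{proof}

\subsection{Random design}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
If $m\le n$, then $\eta_c\le0$ and $\zeta(0)=0$. If $m>n$, then $\eta_c>0$ and $\sum_j\mu_j/(\mu_j+\eta_c)>D(\eta_c)=n$, so $\zeta(\eta_c)<0$. As $\zeta$ increases to infinity, $\eta_0$ is well defined and positive in both cases.

Differentiating \eqref{eq:de} gives
\[
S'(\eta)=\frac{2\sum_jw_j(\eta)}{1-D(\eta)/n}\Bigl(U(\eta)-\frac{S(\eta)}n\Bigr).
\]
We have $S\to\infty$ as $\eta\downarrow\eta_c$. As $\eta\to\infty$, $S$ stays bounded and $U\to\infty$, so $S'$ is eventually positive. Thus $S$ attains its minimum. All its stationary points are positive, because $U\le0$ for $\eta\le0$.

(i) We use the standard linearization of a fractional objective~\citep{dinkelbach1967}. Let $\eta^\star$ minimize $S$, and put $s^\star:=S(\eta^\star)/n$. Then
\[
\sigma^2+B(\eta)+s^\star D(\eta)\ge ns^\star\qquad(\eta>-\mu_m),
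\]
with equality at $\eta^\star$. For $\eta>\eta_c$, this restates $S(\eta)\ge S(\eta^\star)$. For $\eta\le\eta_c$, it follows from $D(\eta)\ge n$. Hence $\eta^\star$ minimizes the oracle criterion $B+s^\star D$. The slope ratio of that criterion at $\eta_0$ is
\[
U(\eta_0)/s^\star\ge nU(\eta_0)/S(\eta_0)=T_0>\Theta(K).
\]
Theorem~\ref{thm:global}(i) gives $\eta^\star<\eta_0$, so $\zeta(\eta^\star)<\tau_0$.

For sharpness, fix $K>4$ and $t\in(1,\Theta(K))$. By Theorem~\ref{thm:global}(iii), there are a criterion $R=B+sD$ and a point $\eta_0>0$ with $T(\eta_0)=t$ and $\min_{[0,\eta_0]}R>\min R$. Keep these fixed, set $\sigma^2=ns$, and let $n$ grow. Then
\[
S-\sigma^2=\frac{B+sD}{1-D/n}\longrightarrow R
\quad\text{uniformly on }[0,\infty),
\qquad T_0\to t,\qquad \tau_0=\zeta(\eta_0)\to\eta_0>0 .
\]
For a large fixed $n$, every minimizer of $S$ therefore exceeds $\eta_0$, while $T_0$ can be made arbitrarily close to $\Theta(K)$. These examples belong to the proportional regime. Indeed, with $\sigma^2$ now held fixed, replacing $n$ by $Nn$ and each coordinate by $N$ copies with squared signal $\alpha_j^2/N$ leaves $\zeta$, $S$ and $T_0$ unchanged.

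(ii) Let $\bar\eta$ be any stationary point of $S$, and put $\bar s:=S(\bar\eta)/n=U(\bar\eta)$. Then $\bar\eta$ is stationary for $B+\bar sD$, and by Theorem~\ref{thm:unimodal} it is the unique minimizer of that function. For all $\eta>\eta_c$ other than $\bar\eta$,
\[
\sigma^2+B(\eta)+\bar sD(\eta)>\sigma^2+B(\bar\eta)+\bar sD(\bar\eta)=n\bar s ,
\]
which says that $S(\eta)>S(\bar\eta)$. Every stationary point is thus a strict global minimizer, so there is exactly one. It follows that $S'$ is negative to its left and positive to its right. The optimal adjustment therefore has the sign of $-S'(\eta_0)$, which is the sign of
\[
S(\eta_0)-nU(\eta_0)=\frac{\sigma^2-\sigma_c^2}{1-D(\eta_0)/n}.
\qedhere
\]
\end{proof}

\end{document}
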